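\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Download versus User Computation in Secure Distributed Matrix Multiplication with Oracle Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In secure distributed matrix multiplication, a user who holds two matrices obtains their product from $N$ servers, any $T$ of which may collude. Linear codes reach the download rate $(N-2T)/N$. Private oracle querying reaches $(N-T)/N$ by sending nonlinear queries to servers that act as lookup tables, but its cost is exponential.

\noindent We ask whether a user who saves work can exceed the rate $(N-2T)/N$. The answer is no for one-round schemes in which the servers compute \emph{arbitrary functions} and either the encoder or the decoder is linear. It is also no for interactive schemes in which the servers run arithmetic programs. In both results the user runs an arithmetic program, and the characteristic of the field is large in terms of the size of the scheme. For $n\times n$ matrices, cutting the download of linear codes by a fraction $\delta$ then costs the user at least $\delta^2R(n)/18$ multiplications or divisions. Here $R(n)$ is the tensor rank, which is enough to do without the servers. For every bilinear map, we determine the downloads that such schemes achieve, up to a factor of two in the user's multiplications.

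\noindent Over every finite field, and with no linearity assumption, we prove the weaker bound $\delta^2n^2/24-1$ for one-round schemes.
\end{abstract}

\section{Introduction}

In secure distributed matrix multiplication (SDMM) \cite{CT}, a user holds $A\in\F_q^{r\times s}$ and $B\in\F_q^{s\times t}$ and obtains $AB$ from $N$ servers. The servers follow the protocol, and no $T$ of them together may learn anything about $A$ and $B$. The download rate is $rt$ divided by the number of symbols that the servers return. Linear codes achieve the rate $(N-2T)/N$, and this value was once put forward as the capacity \cite{KES}.

It is not the capacity as long as the user's work is ignored. Jia and Jafar \cite{JJ} gave counterexamples, and pointed out that a user who holds both matrices need not download anything. D'Oliveira, El Rouayheb, Heinlein and Karpuk \cite{Notes} replied that the purpose of SDMM is to save time, and showed that polynomial codes do so. They also introduced \emph{private oracle querying}, in which the servers tabulate all products and the user fetches one by private information retrieval. Its rate is $(N-T)/N$, even when $N\le 2T$, but its queries are exponentially long.

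This leaves open which rates are available to a user who does save work. Entropy inequalities alone cannot decide this, because $AB$ is a function of what the user knows. Bounds for linear codes do not decide it either, because private oracle querying has nonlinear queries and tabulated answers.

We show that the answer is $(N-2T)/N$ for the three types of scheme in Table~\ref{tab:main}, over fields whose characteristic is large in terms of the size of the scheme. In types I and II the servers are oracles, meaning that they may evaluate any functions at all. Type II is the form of private oracle querying. So in large characteristic, no redesign of its queries or of its tables keeps its rate and makes it cheap for the user.

\begin{table*}[t]
\centering
\begin{tabular}{lllllll}
\toprule
Type & Rounds & Encoder & Servers & Decoder & Field & Lower bound on $m$\\
\midrule
I & one & linear & any functions & any program & large characteristic & $\delta^2R(n)/18$\\
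II & one & any program & any functions & linear in the answers & large characteristic & $\delta^2R(n)/18$\\
III & any & any program & any programs & any program & large characteristic & $\delta^2R(n)/18$\\
\midrule
-- & one & any program & any functions & any program & any finite field & $\delta^2n^2/24-1$\\
\bottomrule
\end{tabular}
\caption{The number $m$ of nonlinear operations that the user must perform in order to multiply $n\times n$ matrices with a download of at most $(1-\delta)\frac{N}{N-2T}n^2$ symbols. With $R(n)$ such operations the user needs no servers.}
\label{tab:main}
\end{table*}

\subsection{Related Work}

Fosli, Ishai, Kolobov and Wootters \cite{FIKW} determined the download rate of linear homomorphic secret sharing, which in degree two is $(N-2T)/N$. They also showed that nonlinear schemes can beat linear ones. Bounds for linear SDMM appear in \cite{MH,FT}. Barkol, Ishai and Weinreb \cite{BIW} showed that additive reconstruction of a product requires $N>2T$, even with nonlinear shares. Jia and Jafar \cite{JJ} obtained the capacity $(N-2T)/N$ in the limit of a long inner dimension. In the last two results the factors are shared independently and the decoder does not know them. We assume neither.

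A user who precomputes products of masks, as in Beaver's method \cite{Beaver}, escapes these bounds \cite{MLG,Pre}. We count that work as part of the user's cost. Under weaker notions of security a single server can already be useful \cite{BN,CDS}.

Several of our tools are classical. Strassen \cite{Strassen} bounded the multiplications in a program by extracting its second-order part, and Winograd \cite{Winograd} studied lower bounds with preprocessed inputs. Abelson \cite{Abelson} used mixed second derivatives to bound communication. Applebaum, Avron and Brzuska \cite{AAB} proved cryptographic lower bounds for parties that run arithmetic circuits. Our proof for type III combines ideas of this kind. We use ultraproducts of finite fields in the manner of Tao \cite{Tao}.

An oracle cannot be differentiated, so these ideas do not apply directly to types I and II. The main technical step of this paper is to remove that obstacle.

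\subsection{Main Contributions}

\begin{itemize}
\item In Section~\ref{sec:oracles} we show that, in the limit of large characteristic, the oracles in a scheme of type I or II can be handled algebraically. In particular, suppose that a function computed by a program is a sum of arbitrary functions of two queries. Then it is generically a sum of \emph{algebraic} functions of the same queries.

\item In Section~\ref{sec:converse} we prove a converse for every bilinear map, for schemes of types I--III in large characteristic. Outside any $2T$ servers, the download must contain as many symbols as the user would still be missing after $2m$ local products. The simple scheme of Section~\ref{sec:scheme} attains this with $m$ in place of $2m$.

\item In Section~\ref{sec:capacity} we deduce that, for these schemes and fields, the capacity of a user with $o(R(n))$ nonlinear operations is $(N-2T)/N$. We also prove the last row of Table~\ref{tab:main}.
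\end{itemize}

\section{Notation}

We consider any bilinear map $\beta:\F^a\times\F^b\to\F^e$. Its coordinates are bilinear forms in the inputs $A$ and $B$, with coefficient matrices $\beta_1,\dots,\beta_e\in\F^{a\times b}$.

Let $\Delta_\beta(m)$ be the least $D$ such that $\beta_1,\dots,\beta_e$ lie in the span of $m$ matrices of rank at most one and $D$ further matrices. This is the number of symbols that the user is still missing after the best choice of $m$ products of a linear form in $A$ with a linear form in $B$. The tensor rank of $\beta$ is the least $m$ with $\Delta_\beta(m)=0$. For $n\times n$ matrix multiplication we write $\Delta_n(m)$, and $R(n)$ for the rank over the field at hand. One has $R(n)\ge n^\omega$, where $\omega$ is the exponent of matrix multiplication over that field \cite{BCS}.

A \emph{program} is a fixed sequence of additions, subtractions, multiplications and divisions of earlier values and constants. It must never divide by zero. A \emph{nonlinear operation} is a product in which neither operand is one of the constants, or a division by a value that is not one of the constants.

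In a \emph{scheme} for $\beta$, the user starts with $w=(A,B,\rho)\in\F_q^M$, where $\rho$ is uniformly random. The user runs a program that, at fixed places, sends symbols to servers and receives symbols from them. Each symbol sent by a server is a function of the symbols that this server has received. The user's output must be $\beta(A,B)$ for every $w$.

We write $m$ for the number of nonlinear operations of the user, and $Z_i\in\F_q^{D_i}$ for the symbols sent by server $i$. For a set $S$ of servers, $Q_S(w)$ lists all the symbols sent to $S$. The scheme is \emph{$T$-secure} if, for $|S|\le T$, the distribution of $Q_S$ does not depend on $(A,B)$. Our lower bounds use only the following consequence.
\begin{itemize}
\item[(S)] If $|S|\le T$, then every value of $Q_S$ that is possible for one input $(A,B)$ is possible for every input.
\end{itemize}

A scheme has \emph{one round} if all queries are sent before any answer arrives. The three types are as follows.
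\begin{itemize}
\item \textbf{Type I.} There is one round, and no query depends on a nonlinear operation. So the queries are affine in $w$.
\item \textbf{Type II.} There is one round, and no operand of a nonlinear operation depends on an answer. So the output is $h(w)+\sum_iM_iZ_i$, where the $M_i$ are constant matrices and $h$ is computed by the user's program.
\item \textbf{Type III.} There may be any number of rounds, and the servers also run programs.
\end{itemize}

The \emph{size} of a scheme is the sum of $N$, $M$, $e$, the number of symbols exchanged, and the number of steps of the user. For type III it also includes the steps of the servers. For types I and II the functions computed by the servers do not affect the size.

\section{Trading Computation for Download}\label{sec:scheme}

We first show how work done by the user can lower the download, and then give the scheme that our converse will match.

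\subsection{An Example}

Let $N=2$ and $T=1$, let $A,B$ be $n\times n$ matrices, and let $z_1,z_2\in\F_q$ be distinct and nonzero. The user draws uniform matrices $A_0,B_0,U$ and sends to server $i$ the three matrices
\[
A+z_iA_0,\qquad B+z_iB_0,\qquad z_iU+z_i^2A_0B_0 ,
\]
which are jointly uniform. The server multiplies the first two and subtracts the third. It returns $AB+z_i(AB_0+A_0B-U)$, and a fixed linear combination of the two answers is $AB$.

This variant of Beaver's method has type II. Its rate is $1/2$, the same as that of private oracle querying, and its upload is only $6n^2$ symbols. However, the user had to compute $A_0B_0$.

When the queries are also affine, it is easy to see why such a product cannot be avoided. Write the output as $h(w)+M_1Z_1+M_2Z_2$. By (S) there is a vector $u=(A,0,*)$ whose addition to $w$ is invisible to server 1, and a vector $v=(0,B,*)$ whose addition is invisible to server 2. In the alternating sum of the executions on $u+v$, $u$, $v$ and $0$, both answers cancel, whatever the servers compute. Therefore
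\[
AB=h(u+v)-h(u)-h(v)+h(0),
\]
and the user's own program multiplies matrices.

With nonlinear queries, four such executions need not exist. With a nonlinear decoder, the answers do not cancel. Section~\ref{sec:oracles} deals with each of these difficulties.

\subsection{The Scheme}

The user computes $m$ products locally and obtains the remaining symbols through a linear code. The code is that of \cite{FIKW}, with unequal downloads allowed.

\begin{theorem}\label{thm:ach}
Let $D_1,\dots,D_N$ be nonnegative integers with
\[
\sum_{i\notin S\cup S'}D_i\ \ge\ \Delta_\beta(m)
\]
for all sets $S,S'$ of at most $T$ servers. If $q\ge\sum_iD_i$, then there is a $T$-secure scheme for $\beta$ with these downloads and at most $m$ nonlinear operations. It has all three types.
\end{theorem}

\begin{proof}
Put $\Delta=\Delta_\beta(m)$. The value $\beta(A,B)$ is a linear function of $m$ products, which the user computes, and of $\gamma(A,B)$ for some bilinear map $\gamma$ into $\F_q^\Delta$. If $\Delta=0$ we are done. Otherwise the hypothesis gives $N>2T$.

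The user picks uniformly random decompositions $A=\sum_SA_S$ and $B=\sum_SB_S$, indexed by the sets of $T$ servers. Server $i$ receives $A_S$ and $B_S$ for all $S\not\ni i$. A coalition $S$ misses $A_S$ and $B_S$, so it learns nothing.

Let $[G_1\cdots G_N]$ be a Vandermonde matrix with $\Delta$ rows and distinct nodes, where $G_i$ has $D_i$ columns. Any $\Delta$ of its columns are independent. So for each pair $S,S'$ there are matrices $E_i^{S,S'}$ with $\sum_{i\notin S\cup S'}G_iE_i^{S,S'}=I$. Server $i$ returns
\[
Z_i=\sum_{S,S'\not\ni i}E_i^{S,S'}\gamma(A_S,B_{S'}).
\]
Then $\sum_iG_iZ_i=\sum_{S,S'}\gamma(A_S,B_{S'})=\gamma(A,B)$.
\end{proof}

For $n\times n$ matrices, $N>2T$ and $m=0$, take $D_i=\lceil n^2/(N-2T)\rceil$ and pad $\gamma(A,B)=AB$ with zeros. The proof then also works with the Kronecker product of an $(N-2T)\times N$ Vandermonde matrix and an identity matrix. For fixed $N$, the user performs $\mathcal{O}(n^2)$ operations in total.

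\section{Replacing Oracles by Algebraic Functions}\label{sec:oracles}

In this section we let the characteristic tend to infinity and find, in the limit, executions that can be differentiated.

\subsection{The Limit Field}

Fix a sequence of $T$-secure schemes of one of the three types, over finite fields whose characteristics tend to infinity. Assume that they have the same \emph{shape}. This means that they differ only in the constants of the programs, the coefficients of $\beta$ and, for types I and II, the functions computed by the servers.

Let $\Omega$ be the ultraproduct of these fields over a nonprincipal ultrafilter. It has characteristic zero. The constants and the servers' functions induce a scheme over $\Omega$. By \L o\'s's theorem, this scheme never divides by zero, is correct for all $w\in\Omega^M$, and satisfies (S).

We use three standard facts. See \cite{Ax,FJ} for the first two and \cite[Ch.~VIII]{Lang} for the third.
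\begin{itemize}
\item[(F1)] A countable system of polynomial equations and inequations over $\Omega$, in finitely many variables, has a solution in $\Omega$ if each finite subsystem has one.
\item[(F2)] On a geometrically irreducible variety over $\Omega$, the $\Omega$-points are Zariski dense.
\item[(F3)] If $X\subset\Omega$ is algebraically independent over a subfield $k$, then every map $X\to\Omega$ extends to a derivation of $\Omega$ that vanishes on $k$. In characteristic zero, a derivation that vanishes on a field also vanishes on the elements algebraic over that field.
\end{itemize}

A \emph{base field} is a countable subfield $k\subset\Omega$ that contains the constants of the programs and the coefficients of $\beta$. Programs commute with $k$-isomorphisms between subfields of $\Omega$.

For a tuple $u$, let $\td(u/k)$ be the transcendence degree of $k(u)$ over $k$. We call $u$ \emph{generic} over $k$ if its entries are algebraically independent over $k$. Generic tuples exist over every countable subfield, by (F1). Tuples $u$ and $v$ are \emph{independent} over $k$ if $\td(u/k(v))=\td(u/k)$. This relation is symmetric.

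\begin{proposition}\label{pro:copy}
Let $k\subseteq k'$ be countable subfields of $\Omega$ and let $u$ be a finite tuple in $\Omega$. Then there are a tuple $u'$ in $\Omega$ and a $k$-isomorphism $k(u)\to k(u')$ taking $u$ to $u'$, such that $\td(u'/k')=\td(u/k)$.
\end{proposition}

\begin{proof}
Let $V$ be the variety over $k$ with generic point $u$. In characteristic zero $u$ is a smooth point, so it lies on exactly one geometrically irreducible component $V_0$ of $V$. Automorphisms of $\overline\Omega$ over $\Omega$ fix $u$ and preserve $V$, so they preserve $V_0$. Hence $V_0$ is defined over $\Omega$.

Let $u_I$ be a maximal subtuple of $u$ that is generic over $k$. Since $V_0$ is also defined over $\overline k$ and contains $u$, its projection to the coordinates in $I$ is dominant. By (F2), no nonzero polynomial in these coordinates vanishes on $V(\Omega)$. A finite product of nonzero polynomials is nonzero, so (F1) gives a point $u'\in V(\Omega)$ with $u'_I$ generic over $k'$. Then $\td(u'/k')=\td(u'/k)=\dim V$, and $u'$ is another generic point of $V$.
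\end{proof}

Next we turn security into algebraic independence.

\begin{proposition}\label{pro:sec}
Let $w=(A,B,\rho)$ be generic over a base field $k$, and let $|S|\le T$. Then $(A,B)$ is generic over $k(Q_S(w))$.
\end{proposition}

\begin{proof}
In each of the three types, $Q_S$ is computed from $w$ by a program. By induction on the steps, its entries are quotients of polynomials over $k$ whose denominators have no zero in $\Omega^M$.

Suppose that $F(A,B,Q_S(w))=0$ for a polynomial $F$ over $k$. Since $w$ is generic, the same relation holds at every point of $\Omega^M$. By (S), $F(A',B',Q_S(w))=0$ for all inputs $(A',B')$ over $\Omega$. So $F(\cdot,\cdot,Q_S(w))$ is the zero polynomial.
\end{proof}

From now on, $S$ and $S'$ are disjoint sets of at most $T$ servers.

\subsection{Linear Encoding}

Let the scheme have type I. Apply (S) to the value $Q_S(0)$. It gives a linear map $\sigma(A)=(A,0,*)$ into the kernel of the linear part of $Q_S$. Likewise there is a linear map $\sigma'(B)=(0,B,*)$ for $S'$. We count the coefficients of $\sigma$ and $\sigma'$ among the constants.

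In the execution on $w=\sigma(A)+\sigma'(B)$, the answers of $S'$ are a function $f(A)$, and the answers of $S$ are a function $g(B)$. These functions are arbitrary, so $g(B)$ could be algebraically related to $A$ by accident. We choose an execution in which this does not happen.

\begin{proposition}\label{pro:enc}
There are a base field $k$ and inputs $A,B$, each generic over $k$, such that $(A,f(A))$ and $(B,g(B))$ are independent over $k$.
\end{proposition}

\begin{proof}
For a base field $k$, let $\tau(k)$ be the maximum of $\td(B,g(B)/k)$ over all $B$ that are generic over $k$. Choose $k$ so that $\tau(k)$ is least. Let $A$ be generic over $k$ and put $K=k(A,f(A))$, which is again a base field. Let $B$ be generic over $K$ and attain $\tau(K)$. Then
\[
\tau(k)\le\tau(K)=\td(B,g(B)/K)\le\td(B,g(B)/k)\le\tau(k),
\]
so equality holds throughout.
\end{proof}

\subsection{Linear Decoding}

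For type II we replace the four executions of the example by a long walk. Its steps are invisible to $S$ and to $S'$ in turn, so the answers telescope along it. We continue the walk until a dimension stabilizes, as in the classical proof that connected algebraic subgroups generate a closed subgroup.

\begin{proposition}\label{pro:dec}
Let $P_0$, $P_1$ and $g$ be vector-valued maps on $\Omega^M$, computed by programs with constants in a base field $k$. Suppose that there are arbitrary functions $f_0,f_1$ with
\[
g(w)=f_0(P_0(w))+f_1(P_1(w))\quad\text{for all }w\in\Omega^M .
\]
Then there are a base field $k'\supseteq k$, a point $w$ generic over $k'$, and vectors $\Gamma,\Gamma'$ over $\Omega$ with $g(w)=\Gamma+\Gamma'$, such that $\Gamma$ is algebraic over $k'(P_0(w))$ and $\Gamma'$ is algebraic over $k'(P_1(w))$.
\end{proposition}

\begin{proof}
Read the subscripts of $P$ and $f$ modulo two. A sequence $w_0,w_1,\dots$ is a \emph{walk} if $P_j(w_{j+1})=P_j(w_j)$ at each step. For a walk, put $v_j=P_j(w_j)$. For $j\ge1$, the two vectors $P_0(w_j)$ and $P_1(w_j)$ are $v_{j-1}$ and $v_j$ in some order.

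\emph{1) Sums along a walk are algebraic over its ends.} We have $g(w_j)=f_{j-1}(v_{j-1})+f_j(v_j)$ for $j\ge1$. Hence
\begin{equation}\label{eq:tel}
\Gamma_i:=\sum_{j=1}^i(-1)^{i-j}g(w_j)=f_i(v_i)-(-1)^if_0(v_0).
\end{equation}
We claim that $\Gamma_i$ is algebraic over $L=k(w_0,v_i)$.

By its definition, $\Gamma_i$ has entries in $L'=k(w_0,\dots,w_i)$. Apply Proposition~\ref{pro:copy} to $(w_1,\dots,w_i)$ and $L\subseteq L'$. It gives a tuple $(w_1',\dots,w_i')$, independent of $(w_1,\dots,w_i)$ over $L$. Since programs commute with the isomorphism, $w_0,w_1',\dots,w_i'$ is a walk with the same $v_0$ and $v_i$. By \eqref{eq:tel} it has the same sum $\Gamma_i$. So each entry of $\Gamma_i$ lies in two fields that are independent over $L$, and is therefore algebraic over $L$.

\emph{2) Choice of the walk.} Let $w_0$ be generic over $k$. Given $w_0,\dots,w_j$, obtain $w_{j+1}$ by applying Proposition~\ref{pro:copy} to $w_j$ and $k(v_j)\subseteq k(w_0,\dots,w_j)$. Then $w_{j+1}$ is generic over $k$ and satisfies $P_j(w_{j+1})=v_j$. It is also independent of $w_0$ over $k(v_j)$.

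Put $\tau_j=\td(w_0/k(w_j))$. The entries of $v_j$ lie in both $k(w_j)$ and $k(w_{j+1})$, so
\[
\tau_j\le\td(w_0/k(v_j))=\tau_{j+1}\le M .
\]
Thus $\tau_j=\tau_{j+1}$ for some $j\ge1$. For this $j$, the tuple $w_0$ has the same transcendence degree $\tau_j$ over each of $k(v_{j-1})$, $k(w_j)$ and $k(v_j)$.

\emph{3) Moving the start of the walk into the base field.} Let $u$ consist of $\tau_j$ entries of $w_0$ that are algebraically independent over $k(w_j)$. Put $k'=k(u)$ and $w=w_j$. Then $w$ is generic over $k'$.

The tuple $u$ is also generic over the smaller fields $k(v_{j-1})$ and $k(v_j)$. By step 2, $w_0$ is therefore algebraic over $k'(v_{j-1})$ and over $k'(v_j)$. By step 1, $\Gamma_{j-1}$ is algebraic over $k'(v_{j-1})$ and $\Gamma_j$ is algebraic over $k'(v_j)$. Finally, $g(w)=\Gamma_{j-1}+\Gamma_j$.
\end{proof}

\section{The Cost of a Smaller Download}\label{sec:converse}

We now differentiate an execution twice. The first derivative moves $A$ without $S$ noticing, and the second moves $B$ without $S'$ noticing. Neither coalition can then contribute anything new to the mixed derivative.

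Let $k$ be a base field. A \emph{frame} at $w=(A,B,\rho)\in\Omega^M$ consists of $k$-linear derivations $\partial:\Omega\to\Omega^a$ and $\partial':\Omega\to\Omega^b$, together with a $k$-linear map $H:\Omega\to\Omega^{a\times b}$ such that
\begin{equation}\label{eq:H}
H(uv)=uH(v)+vH(u)+\partial u\otimes\partial'v+\partial v\otimes\partial'u .
\end{equation}
We also require that $H$ vanishes on the entries of $w$, and that
\[
\partial A_j=\mathbf e_j,\quad \partial B_l=0,\quad \partial'A_j=0,\quad \partial'B_l=\mathbf e_l ,
\]
where $\mathbf e_j$ and $\mathbf e_l$ are standard basis vectors. Spans below are taken over $\Omega$.

\begin{proposition}\label{pro:frame}
A frame at $w$ has the following properties.
\begin{enumerate}
\item $H$ maps the $i$-th entry of $\beta(A,B)$ to $\beta_i$.
\item There is a space $\mathcal G$, spanned by $2m$ matrices of rank at most one, such that at every step of the user's program in the execution on $w$, the image under $H$ of the result lies in the span of $\mathcal G$ and the images of the operands.
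\item If $\partial$ or $\partial'$ vanishes on a tuple $Q$, and $z\in\Omega$ is algebraic over $k(Q)$, then $H(z)$ lies in the span of the images of the entries of $Q$.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:H}, $H(1)=0$ and $H(A_jB_l)=\mathbf e_j\otimes\mathbf e_l$. This gives the first property.

The second is clear for linear steps. For a product $uv$, put the last two terms of \eqref{eq:H} into $\mathcal G$. For a quotient $c=u/v$, do the same with the product $u=cv$ and solve for $H(c)$.

For the third, let $L$ be the field of elements of $\Omega$ that are algebraic over $k(Q)$. By (F3), one of $\partial,\partial'$ vanishes on $L$. So \eqref{eq:H} shows that $H$ is a derivation on $L$. Modulo the stated span, this derivation vanishes on $k(Q)$, and hence on $L$.
\end{proof}

\begin{theorem}\label{thm:conv}
For every $\Lambda$ there is a $p_0(\Lambda)>\Lambda$ with the following property. Consider a $T$-secure scheme of type I, II or III for a bilinear map $\beta$, of size at most $\Lambda$, over a finite field of characteristic at least $p_0(\Lambda)$. If the user performs $m$ nonlinear operations, then
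\[
\sum_{i\notin S\cup S'}D_i\ \ge\ \Delta_\beta(2m)
\]
for all sets $S,S'$ of at most $T$ servers.
\end{theorem}

\begin{proof}
We may replace $S'$ by $S'\setminus S$. Suppose that there are counterexamples of size at most $\Lambda$ in arbitrarily large characteristic. There are finitely many shapes, so some sequence of counterexamples with characteristics tending to infinity has the same type, the same shape and the same sets $S,S'$. Form the limit scheme over $\Omega$.

Let $J$ be the set of servers outside $S\cup S'$, and let $D=\sum_{i\in J}D_i$. The inequality $\Delta_\beta(2m)\le D$ says that a certain finite system of polynomial equations has a solution. By \L o\'s's theorem, proving it over $\Omega$ gives a contradiction.

\emph{Type I.} Take $k,A,B$ from Proposition~\ref{pro:enc}, and let $w=\sigma(A)+\sigma'(B)$. Put $K=k(A,f(A))$ and $K'=k(B,g(B))$. Choose transcendence bases of $K$ and $K'$ over $k$ that contain the entries of $A$ and of $B$, respectively. Their union is algebraically independent. By (F3), the partial derivatives with respect to $A_j$ and $B_l$ extend to derivations $\partial_j$ and $\partial'_l$ of $\Omega$.

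Each $\partial_j$ vanishes on $K'$, and each $\partial'_l$ vanishes on $K$. Differentiating minimal polynomials shows that $\partial_l'$ maps $K'$ into itself. So $H=(\partial_j\partial'_l)_{j,l}$ vanishes on both $K$ and $K'$. In particular it vanishes on the entries of $w$ and on the answers of $S\cup S'$. It satisfies \eqref{eq:H}, so we have a frame.

Let $\mathcal Z$ be the span of the images under $H$ of the $D$ symbols sent by $J$. By Proposition~\ref{pro:frame}(2), $H$ maps every value of the user into $\mathcal G+\mathcal Z$. By Proposition~\ref{pro:frame}(1), every $\beta_i$ lies in $\mathcal G+\mathcal Z$. Thus $\Delta_\beta(2m)\le D$.

\emph{A frame for types II and III.} Let $w$ be generic over a base field $k$. By Proposition~\ref{pro:sec} and (F3), there are derivations $\partial_j$ that vanish on $k(Q_S(w))$ and take the required values on $A$ and $B$. Likewise there are derivations $\partial'_l$ that vanish on $k(Q_{S'}(w))$. Since $w$ is generic, there are $k$-linear derivations $\nabla_{jl}$ that agree with $\partial_j\partial'_l$ on the entries of $w$. Then $H=(\partial_j\partial'_l-\nabla_{jl})_{j,l}$ completes a frame at $w$.

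\emph{Type III.} Take such a frame at any generic $w$, and define $\mathcal Z$ as before. We show, by induction along the execution, that $H$ maps every value of the user into $\mathcal G+\mathcal Z$. For the user's own steps this is Proposition~\ref{pro:frame}(2). For a symbol sent by $J$ it holds by definition. A symbol sent by a server in $S\cup S'$ is a rational function of earlier queries on which $\partial$ or $\partial'$ vanishes, so Proposition~\ref{pro:frame}(3) applies. Again every $\beta_i$ lies in $\mathcal G+\mathcal Z$.

\emph{Type II.} Here $\beta(A,B)=h(w)+\sum_iM_iZ_i$. Let $\pi$ be a matrix over a base field, with at least $e-D$ independent rows, such that $\pi M_i=0$ for all $i\in J$. The map
\[
g(w)=\pi\big(\beta(A,B)-h(w)\big)
\]
is computed by a program. It is also the sum of a function of $Q_S(w)$ and a function of $Q_{S'}(w)$. Proposition~\ref{pro:dec} gives $k'$, $w$, $\Gamma$ and $\Gamma'$. Take the frame above at this $w$, over $k'$.

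The queries and $h(w)$ are computed without the answers. By Proposition~\ref{pro:frame}(2), $H$ maps their entries into $\mathcal G$. By Proposition~\ref{pro:frame}(3), the same holds for $\Gamma$ and $\Gamma'$. Hence it holds for
\[
\pi\beta(A,B)=\pi h(w)+\Gamma+\Gamma' .
\]
So $\sum_ic_i\beta_i\in\mathcal G$ for every row $c$ of $\pi$. The $\beta_i$ therefore span at most $D$ dimensions modulo $\mathcal G$, and $\Delta_\beta(2m)\le D$.
\end{proof}

Theorems~\ref{thm:ach} and~\ref{thm:conv} together give the trade-off.

\begin{corollary}
Any scheme that satisfies the hypotheses of Theorem~\ref{thm:conv} can be replaced by the scheme of Theorem~\ref{thm:ach}, with the same download from every server and at most twice as many nonlinear operations.
\end{corollary}

\section{The Capacity for a User Who Saves Work}\label{sec:capacity}

We return to $n\times n$ matrices. It remains to show that computing a constant fraction of $AB$, in any basis, costs a constant fraction of $R(n)$. Throughout, $0<\delta\le1$.

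\begin{proposition}\label{pro:robust}
If $q>n$ and $\Delta_n(m)\le(1-\delta)n^2$, then $m\ge\delta^2R(n)/9$.
\end{proposition}

\begin{proof}
Let $W$ be the space of matrices $C$ for which the bilinear form $\tr(ABC)$ lies in the span of the $m$ forms of rank at most one. Then $\dim W\ge\delta n^2$. Let $W_i$ be the space of $i$-th rows of those matrices in $W$ whose first $i-1$ rows vanish. We have $\sum_i\dim W_i=\dim W$.

Put $\ell=\lceil\delta n/2\rceil$. At least $\ell$ indices have $\dim W_i\ge\ell$, since otherwise $\dim W\le 2n(\ell-1)<\delta n^2$. Let $I$ consist of $\ell$ such indices, and let $P$ be the $\ell\times n$ matrix that selects the rows in $I$.

For $i\in I$, let $X_i$ be an $\ell\times n$ matrix of rank $\ell$ with rows in $W_i$. Consider $\prod_{i\in I}\det(X_iG)$ as a polynomial in the entries of an $n\times\ell$ matrix $G$. It is nonzero and has degree at most $\ell<q$ in each entry. So some $G$ over $\F_q$ satisfies $W_iG=\F_q^\ell$ for all $i\in I$. Solving for one row after another shows that $C\mapsto PCG$ maps $W$ onto $\F_q^{\ell\times\ell}$.

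Now substitute $A=GA'$ and $B=B'P$, where $A'$ is $\ell\times n$ and $B'$ is $n\times\ell$. Then $\tr(ABC)=\tr(A'B'\,PCG)$. Hence $m$ products suffice to compute $A'B'$. Splitting $AB$ into blocks of size $\ell\times\ell$ gives $R(n)\le\lceil n/\ell\rceil^2m\le9m/\delta^2$.
\end{proof}

\begin{theorem}\label{thm:main}
Consider a scheme for $n\times n$ matrix multiplication that satisfies the hypotheses of Theorem~\ref{thm:conv}. If $N\le2T$, then $m\ge R(n)/2$. If $N>2T$ and
\begin{equation}\label{eq:small}
\sum_iD_i\le(1-\delta)\frac{N}{N-2T}\,n^2,
\end{equation}
then $m\ge\delta^2R(n)/18$.
\end{theorem}

\begin{proof}
If $N\le2T$, let $S\cup S'$ contain every server. Theorem~\ref{thm:conv} gives $\Delta_n(2m)=0$. If $N>2T$, let $S\cup S'$ consist of the $2T$ servers with the largest downloads. The others send at most $(1-\delta)n^2$ symbols, so $\Delta_n(2m)\le(1-\delta)n^2$. Apply Proposition~\ref{pro:robust}.
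\end{proof}

For $N>2T$, the rate $(N-T)/N$ of private oracle querying corresponds to $\delta=T/(N-T)$. Within these schemes and fields, it costs the user a constant fraction of the multiplications needed to compute $AB$ alone.

\begin{corollary}
Fix $N$ and $T$. Consider sequences of schemes, one for each $n$, that satisfy the hypotheses of Theorem~\ref{thm:conv} and have $m=o(R(n))$. If $N\le2T$, there is no such sequence. If $N>2T$, the largest limit superior of their download rates is
\[
\frac{N-2T}{N},
\]
and it is attained by a user who performs $\mathcal O(n^2)$ operations.
\end{corollary}

\begin{proof}
The converse is Theorem~\ref{thm:main}. The scheme described after Theorem~\ref{thm:ach} has $m=0$ and attains the rate. Its size is bounded independently of $q$, so it satisfies the hypotheses once the characteristic is large enough.
\end{proof}

The same rate is a threshold over every field, and without any linearity, at the price of a weaker bound on $m$.

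\begin{theorem}\label{thm:all}
Consider any one-round $T$-secure scheme for $n\times n$ matrix multiplication over any finite field, with arbitrary servers. If $N>2T$ and \eqref{eq:small} holds, then $m\ge\delta^2n^2/24-1$. If $N\le2T$, this bound holds with $\delta=1$.
\end{theorem}

\begin{proof}
Choose disjoint $S,S'$ as in the proof of Theorem~\ref{thm:main}. Let $y(w)\in\F_q^m$ list the results of the nonlinear operations. The queries are affine in $(w,y)$, and the output is affine in $(w,y,Z_1,\dots,Z_N)$. The answers from outside $S\cup S'$ move the output within a space $Y$ of dimension at most $(1-\delta)n^2$.

Write $Q_S=Lw+Ky+c$. By (S), for every $A'$ there is a $\rho$ such that $L(A',0,\rho)$ lies in the image of $K$. So the matrices $A'$ for which $L(A',0,\rho)=0$ has a solution $\rho$ form a subspace $V$ of codimension at most $m$. Let $\sigma(A')=(A',0,*)$ be a linear map from $V$ into $\ker L$. Define $V'$ and $\sigma'(B')=(0,B',*)$ in the same way for $S'$.

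The function $y$ is constant on some set $E\subseteq\F_q^M$ of density at least $q^{-m}$. Choose $w\in\F_q^M$, $A'\in V$ and $B'\in V'$ uniformly. By two applications of the Cauchy--Schwarz inequality, the four points
\[
w,\quad w+\sigma(A'),\quad w+\sigma'(B'),\quad w+\sigma(A')+\sigma'(B')
\]
all lie in $E$ with probability at least $q^{-4m}$. When they do, the terms in $w$, in $y$ and in the answers of $S\cup S'$ cancel in the alternating sum of the four outputs. That sum is $A'B'$, so $A'B'\in Y$. Hence, for $A'$ and $B'$ uniform among all $n\times n$ matrices,
\[
\Pr[A'B'\in Y]\ge q^{-6m}.
\]

Let $W$ be the annihilator of $Y$ under the trace pairing, so that $\dim W\ge\delta n^2$. For a fixed $B'$, the probability that $A'B'\in Y$ is $q^{-\dim B'W}$. If $B'$ has corank less than $\delta n/2$, then $\dim B'W\ge\delta n^2/2$. There are at most $4q^{\ell(n-\ell)}$ subspaces of dimension $\ell$ in $\F_q^n$, so $B'$ has corank at least $\ell$ with probability at most $4q^{-\ell^2}$. Taking $\ell=\lceil\delta n/2\rceil$ gives
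\[
q^{-6m}\le q^{-\delta n^2/2}+4q^{-\delta^2n^2/4}\le5q^{-\delta^2n^2/4},
\]
and the bound follows.
\end{proof}

Two gaps remain. First, the proof of Theorem~\ref{thm:conv} gives no explicit value of $p_0$ and does not cover small characteristic. Second, it does not cover oracle servers combined with interaction, or with an encoder and a decoder that are both nonlinear. For one round, Theorem~\ref{thm:all} applies in all of these cases, but it gives a bound of order $n^2$ rather than $R(n)$.

\end{document}
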